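# On Robust Mean Estimation under Coordinate-level Corruption with Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependencies among coordinates can protect mean estimation against an adversary who corrupts a fraction of every coordinate. Existing theory measures this protection for Gaussian data with exact linear dependencies. We give a measure that applies to any distribution on $\mathbb R^n$. Let $\kappa(\sigma)$ be the number of dimensions of Gaussian noise of level $\sigma$ that an optimal denoiser removes, and let $m(t)=\inf_\sigma\{\kappa(\sigma)+t^2/\sigma^2\}$.

For every log-concave distribution in random orientation, the largest corruption rate compatible with error $t$ is $m(t)/n$ up to a logarithm, once $t$ exceeds a constant times the largest standard deviation. No orientation does better. A convex repair-then-estimate algorithm attains this rate against adversarial replacements with $O(n\log n)$ samples.

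Without convexity, we prove achievability for every distribution with a Poincaré inequality, and a converse for every distribution. These match up to logarithms when $\kappa$ is monotone up to constants and the Fisher information is polynomially bounded.

## 1 Introduction

Errors in a data table usually affect individual cells. In a wide table, even a small rate of bad cells touches nearly every row, so discarding suspicious rows leaves nothing. Estimating each coordinate separately avoids this, but the error grows like $\sqrt n$. Data cleaning takes a third route: it uses dependencies among coordinates to repair cells before estimating.

Liu, Park, Rekatsinas and Tzamos (2021) asked why this works and when it is optimal. They considered Gaussian samples $x=Az$ in an $r$-dimensional subspace. There, protection is governed by $m_A$, the number of rows whose removal lowers the rank of $A$, which is $n-r+1$ for generic $A$. This parameter sees only exact linear relations. An arbitrarily small amount of dense noise reduces it to $1$, and it ignores inequality constraints and curved supports.

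**Problem Summary** We observe samples from a known distribution shifted by an unknown vector $\mu$. An adversary inspects them and hides or replaces a $\rho$-fraction of the values in each coordinate. We ask which property of the distribution determines the largest $\rho$ at which $\mu$ can be estimated to Euclidean error $t$.

**Main Contributions** First, we define the *redundancy* $m_P(t)$ of a distribution $P$, which depends only on how well $P$ can be denoised. For every log-concave $P$, the tolerable rate satisfies
$$
\frac{c}{\ell}\cdot\frac{m_P(t)}{n}\ \le\ \rho^*\ \le\ C\ell\cdot\frac{m_P(t)}{n},
\qquad \ell=\log\frac{en}{m_P(t)} .
$$
The upper bound holds in every orientation of the coordinate axes. The lower bound holds in a random orientation, for $t$ at least a constant times the largest standard deviation. For a Gaussian of rank $r$, $m_P(t)$ tends to $n-r$ as $t\to0$, so it extends the generic value of $m_A$.

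Second, we remove the convexity assumption. The converse for arbitrary distributions is the main technical step. It requires an exact coupling of a distribution with its translate, although the density may be arbitrarily rough. We obtain one by showing that hiding $k$ random coordinates makes the others smooth, at the scale where Gaussian noise would add $k$ nats of entropy.

Finally, we show that repair followed by estimation attains these rates. For log-concave distributions the repairs are convex programs.

## 2 Background and Motivation

Throughout, $c,C$ are positive absolute constants, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. The vectors $G,G'$ are standard Gaussian and independent of everything else.

**Structure and Orientation** Let $P$ be a centered distribution on $\mathbb R^n$ with covariance $\Sigma$. For $X\sim P$ and an orthogonal matrix $Q$, write $D=QP$ for the law of $QX$. We call $Q$ the *orientation*, and a random orientation is a Haar-distributed one. Rotating a subspace moves $m_A$ between $1$ and $n-r+1$, so positive results must exclude some orientations.

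We say that $P$ is *$\lambda$-Poincaré* if $\operatorname{Var}f(X)\le\lambda^2\,\mathbb E\|\nabla f(X)\|^2$ for all smooth $f$. Every $\lambda$-Lipschitz image of a standard Gaussian has this property. So does every log-concave distribution, with $\lambda^2=C\|\Sigma\|_{\rm op}$, by the KLS theorem (Bizeul, Klartag and Lehec, 2026).

**Coordinate-level Corruption** The clean samples are $x_j=\mu+z_j$, with $z_1,\dots,z_N$ independent draws from $D$. The adversary $\mathcal A_2^\rho$ of Liu et al. sees all of them and corrupts at most $\rho N$ values in each coordinate. The estimator knows $D$.

**Definition 1 (tolerance).** $\rho^*(D,t)$ is the supremum of the rates $\rho\in[0,1]$ with the following property. For all large $N$, some estimator satisfies $\|\hat\mu-\mu\|\le t$ with probability at least $0.9$, for every $\mu$ and every strategy of $\mathcal A_2^\rho$.

We write $d_{\rm E}$ for the distance $d^\infty_{\rm ENTRY}$ of Liu et al., the infimum of $\max_i\Pr(x_i\ne y_i)$ over couplings. It is translation invariant and satisfies the triangle inequality. We use their indistinguishability argument in the following form.

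**Lemma 1.** If $\|\delta\|>2t$, then $\rho^*(D,t)\le d_{\rm E}(D,D+\delta)$. This holds even if the adversary can only hide values.

**Motivation** The following heuristic suggests our definition. Hiding $k$ coordinates should blur the data like Gaussian noise of some level $\sigma$, leaving each other coordinate uncertain to within $\sigma\sqrt{n/k}$. Shifting every coordinate by $t/\sqrt n$ then costs about $t\sqrt k/\sigma$ further cells per sample. The total cost is at most of order $k+t^2/\sigma^2$. Our theorems identify the relation between $k$ and $\sigma$.

## 3 Information Theoretic Analysis

All proofs are in Section 7.

### 3.1 Redundancy

**Definition 2.** The *denoising profile* of $P$ is
$$
\kappa(\sigma)=\mathbb E\big\|\mathbb E[G\mid X+\sigma G]\big\|^2
=n-\sigma^{-2}\,\mathbb E\big\|X-\mathbb E[X\mid X+\sigma G]\big\|^2 .
$$
The *redundancy* and *integrated redundancy* at accuracy $t>0$ are
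$$
m_P(t)=\inf_{\sigma>0}\Big\{\kappa(\sigma)+\frac{t^2}{\sigma^2}\Big\},
\qquad
\bar m_P(t)=\inf_{\sigma>0}\Big\{\int_0^\sigma\kappa(s)\frac{ds}{s}+\frac{t^2}{\sigma^2}\Big\}.
$$

Neither depends on the orientation. We abbreviate them to $m$ and $\bar m$, and put $\ell=\log(en/m)$.

**Proposition 1.**

(a) $0<m\le n$ and $m\le2\bar m$.

(b) If $t^2\ge\|\Sigma\|_{\rm op}$ and $n\ge4$, then $m\ge\sqrt n$.

(c) Suppose that $P$ has Fisher information $J=\mathbb E\|\nabla\log p(X)\|^2<\infty$, and that $\kappa(s)\le A\,\kappa(\sigma)$ whenever $s\le\sigma$. Then $\bar m\le CA\,m\log(e+t\sqrt J/m)$.

### 3.2 Bounds for Arbitrary Distributions

**Theorem 1.** Let $P$ be any distribution with finite second moment, and let $t>0$.

(a) With probability at least $0.99$ over a random orientation,
$$\rho^*(QP,t)\le C\,\frac{\bar m+\log n}{n}.$$

(b) In every orientation, $\rho^*(QP,t)\le10\sqrt{\bar m/n}$.

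By (b), no structure of any kind withstands a constant corruption rate unless $\bar m=\Omega(n)$. Conversely, redundancy can be exploited.

**Theorem 2.** Let $P$ be $\lambda$-Poincaré, $n\ge C$ and $t\ge C\lambda\log^2n$. With probability at least $0.99$ over a random orientation,
$$\rho^*(QP,t)\ge \frac{c\,m}{n\,\ell^2},$$
and $N\ge Cn\log n$ samples suffice.

Under the hypothesis of Proposition 1(c) with $A=O(1)$, Theorems 1 and 2 determine $\rho^*$ up to logarithmic factors.

### 3.3 Bounds for Log-concave Distributions

For log-concave distributions the converse holds with $m$ itself and in every orientation. It also covers distributions supported on a subspace, for which $\bar m=\infty$.

**Theorem 3.** For every log-concave $P$, every orientation $Q$ and every $t>0$,
$$\rho^*(QP,t)\le C\ell\,\frac mn .$$

Theorem 4 below gives the matching algorithm. Table 1 evaluates the formula in four cases.

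**Table 1.** Profiles and redundancies. In the last row, $g$ is $L$-Lipschitz, $z\sim\mathcal N(0,\mathrm{Id}_r)$, and $r\log(e+eL^2/\tau^2)\le n/2$.

| Structure | $\kappa(\sigma)$ | $m_P(t)$ |
|---|---|---|
| Gaussian with eigenvalues $\nu_i$ and rank $r$ | $\sum_i\sigma^2/(\sigma^2+\nu_i)$ | $\to n-r$ as $t\to0$ |
| $\mathcal N(0,\mathrm{Id})$, $t\le\sqrt n$ | $n\sigma^2/(1+\sigma^2)$ | $\Theta(t\sqrt n)$ |
| Uniform on $[-1,1]^n$, $t\le\sqrt n$ | $\Theta(n\min\{\sigma,1\})$ | $\Theta((tn)^{2/3})$ |
| $g(z)+\tau G$, $t\le\tau\sqrt n$ | $\Theta(n\sigma^2/(\sigma^2+\tau^2))$ | $\Theta(t\sqrt n/\tau)$ |

The middle rows show that covariance does not determine robustness. A randomly oriented cube has uncorrelated coordinates, yet tolerates polynomially more corruption than a Gaussian.

### 3.4 Small Rates and Unknown Structure

At the population level, one value of the tolerance controls all smaller rates. For symmetric data, the structure need not be known.

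**Corollary 1.** Let $\rho_0=\rho^*(D,t)$, and let $D'$ have mean $\delta$. Suppose that $D'=D+\delta$, or that $D$ and $D'$ are both symmetric about their means. If $d_{\rm E}(D,D')<\rho_0/2$, then
$$\|\delta\|\le 4t\,d_{\rm E}(D,D')/\rho_0 .$$

For a Gaussian on a random subspace, this and Theorem 4 give the Euclidean form of the $O(\rho n/m_A)$ bound of Liu et al., up to a factor $\log(en/m_A)$.

## 4 Efficient Algorithms

We follow the recover-then-estimate scheme of Liu et al., with two changes. Exact recovery is generally impossible, and repair errors could accumulate in a few coordinates, so we trim the repairs to spread them out. The repair step also needs to know $\mu$, so we iterate.

**Algorithm 1 (repair, trim, estimate).** The input consists of corrupted samples $y_1,\dots,y_N$ with hidden values set to zero, a closed set $K$, an exponent $p\in\{0,1\}$, and parameters $\rho,t,\lambda,\Lambda$.

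Start from the coordinate-wise median $\hat\mu$ and from $b=2^{\lceil\log_2\sqrt n\rceil}t$. While $b>t$, put $R=3\Lambda b$ and do the following.

1. *Repair.* For each $j$, let $\hat e_j$ minimize $\|e\|_p$ subject to $\operatorname{dist}(y_j-e-\hat\mu,K)\le b$.
2. *Trim.* By linear programming, find $0\le a_{ji}\le w_j\le1$ with
$$\sum_jw_j\ge0.99N,\qquad \sum_ja_{ji}\le\rho N\ \ \forall i,\qquad \sum_i(w_j-a_{ji})\hat e_{ji}^2\le R^2\ \ \forall j .$$
Set $\tilde e_{ji}=\hat e_{ji}\mathbf 1\{a_{ji}\ge1/4\}$.
3. *Estimate.* Replace $\hat\mu$ by a sample-level robust mean of the points $y_j-\tilde e_j$, with variance bound $5\lambda^2+100\rho R^2$. Halve $b$.

Let $k=\lfloor200\rho n\rfloor$. Let $\mathcal H_0$ be the set of $2k$-sparse vectors, and let $\mathcal H_1$ be the set of $h$ with $\|h_{S^c}\|_1\le\|h_S\|_1$ for some $|S|\le k$. Call $z\in K$ *repairable* if
$$
\|h\|\le\Lambda\big(t+\operatorname{dist}(z+h,K)\big)\qquad\text{for all }h\in\mathcal H_p. \tag{1}
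$$

**Proposition 2.** Suppose that $D$ has covariance at most $\lambda^2\mathrm{Id}$ and gives probability at least $0.998$ to repairable points. Let $t\ge C\lambda$, $\Lambda\ge1$, $\rho\le c/\Lambda^2$ and $N\ge Cn\log n$. Then, with probability at least $0.9$, Algorithm 1 has error at most $t$ against every $\mathcal A_2^\rho$.

Theorem 2 uses $p=0$, which may take exponential time. Under log-concavity, every repair is a convex program.

**Theorem 4.** Let $P$ be log-concave and $\lambda$-Poincaré, $n\ge C$ and $t\ge C\lambda$. There is a convex set $K$, depending only on $P$ and $t$, for which the following holds with probability at least $0.99$ over a random orientation. Run Algorithm 1 with the set $QK$, $p=1$, $\Lambda=C\sqrt{n/m}$ and $N\ge Cn\log n$ samples. Then it attains error $t$ with probability at least $0.9$ at corruption rate
$$\rho=\frac{c\,m}{n\,\ell}.$$

The set $K$ is a neighborhood of a superlevel set of the Gaussian-smoothed density. The algorithm solves $O(N\log n)$ convex programs over $K$, and its other steps take polynomial time.

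## 5 Related Work

**Entry-level Corruption** Alqallaf et al. (2009) described how cell errors propagate to rows. The adversary, the distance $d_{\rm E}$ and the two-step scheme are due to Liu et al. (2021). Diakonikolas et al. (2025) determined the optimal error for linear regression with isotropic Gaussian covariates under this adversary. They formalized the hybrid coupling, and sacrificed a random coordinate to get around one linear constraint. Our Lemma 2 uses both ideas. Verchand et al. (2026) and Diakonikolas, Kane and Pittas (2026) study a different model of missingness. To our knowledge, the tolerance had not been characterized for general non-Gaussian structure.

**Data Recovery** Wu and Verdú (2012) characterized compressed sensing through information and MMSE dimension, which are small-noise limits. Stotz et al. (2017) treated almost lossless signal separation. McCoy and Tropp (2014) analyzed convex demixing in a random orientation. Donoho, Johnstone and Montanari (2013) linked recovery thresholds to denoising, and Jalal et al. (2021) gave instance-optimal compressed sensing for general priors. Our repair bounds belong to this line of work, and use the block decomposition of Candès, Romberg and Tao (2006). Lower bounds for recovering one signal do not imply lower bounds for the mean, since recovery errors may average out.

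**Random Projections and Couplings** Lemma 3 is a quantitative form of the energy method for projections (Kaufman, 1968; Peres and Schlag, 2000). Theorem 1(b) adapts the sequential coupling of Marton (1986).

**Robust Mean Estimators** We use bounded-covariance estimators as a black box (Steinhardt, Charikar and Valiant, 2018; Zhu, Jiao and Steinhardt, 2022). Pittas and Pensia (2025) study outliers combined with small perturbations of every sample, which is the situation after trimming.

## 6 Conclusion

The protection that structure gives against coordinate-level corruption can be read from its Gaussian denoising profile, and repair followed by estimation realizes it. The characterization is tight up to a logarithm for all log-concave distributions in random orientation, at accuracies above the largest standard deviation.

Two questions remain. Outside the log-concave class, our bounds can be far apart when the profile is not monotone or the distribution is singular. Our finite-sample estimators also need to know the distribution up to translation.

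## 7 Supplementary Material

We write $\operatorname{ent}$ for differential entropy, $J$ for Fisher information, $W_1,W_2$ for Wasserstein distances, and $U$ for a uniformly random unit vector. We use the following standard facts.

**(F1)** If $Y=X+\sigma G$ has density $e^{-V}$, then $\mathbb E[G\mid Y]=\sigma\nabla V(Y)$, so $\kappa(\sigma)=\sigma^2J(Y)$. Fisher information does not increase under convolution, and $\frac{d}{d\sigma}\operatorname{ent}(Y)=\kappa(\sigma)/\sigma$ (Guo et al., 2005). Consequently $\int_0^\sigma\kappa(s)\,ds/s=I(G;X+\sigma G)$.

**(F2)** If $X$ is $\lambda$-Poincaré, then $X+sG$ is $\sqrt{\lambda^2+s^2}$-Poincaré, and $\Pr(|f(X)-\mathbb Ef(X)|>u\lambda)\le Ce^{-cu}$ for $1$-Lipschitz $f$. A $1$-Lipschitz function of $U$ deviates by $u$ from its mean or median with probability at most $Ce^{-cnu^2}$ (Ledoux, 2001). Also, $\mathbb E(\|G\|-\sqrt n)^2\le2$.

**(F3)** $\operatorname{ent}(Y')-\operatorname{ent}(Y)\le W_2(Y,Y')\sqrt{J(Y)}$ (Otto and Villani, 2000).

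**(F4)** If $\Pr(X\in A)\le\Pr(\operatorname{dist}(X',A)\le d)+\epsilon$ for all closed $A$, then some coupling has $\Pr(\|X-X'\|>d)\le\epsilon$ (Strassen, 1965).

**(F5)** Marginals and convolutions of log-concave functions are log-concave. Under a density $e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$ (Brascamp and Lieb, 1976). A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007).

**(F6)** Suppose that at least $0.97N$ of $N$ given points have empirical covariance at most $s^2\mathrm{Id}$. Then a polynomial-time algorithm finds a point within $Cs$ of their mean (Steinhardt et al., 2018; Zhu et al., 2022).

### 7.1 Proof of Lemma 1

Let $\rho>d_{\rm E}(D,D+\delta)$, and draw $N$ pairs from a coupling whose disagreement probabilities are all below $\rho$. With probability $1-o(1)$, each coordinate disagrees in at most $\rho N$ pairs.

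Given either member of each pair, the adversary samples the other. It then hides the disagreeing cells if its budget allows. With probability $1-o(1)$, this produces the same data under the means $0$ and $\delta$. No estimate is within $t$ of both, so the two success probabilities sum to at most $1+o(1)$. ∎

### 7.2 Proof of Proposition 1

We have $\kappa\le n$, and linear prediction gives $\kappa(\sigma)\ge n\sigma^2/(\sigma^2+\|\Sigma\|_{\rm op})$. Hence $0<m\le n$. Since $\kappa(s)/s^2$ is nonincreasing, $\int_0^\sigma\kappa(s)\,ds/s\ge\kappa(\sigma)/2$. This proves (a).

For (b), $\kappa(\sigma)\ge n/2$ when $\sigma\ge t$. When $\sigma<t$, we have $\kappa(\sigma)+t^2/\sigma^2\ge n\sigma^2/(2t^2)+t^2/\sigma^2\ge\sqrt{2n}$.

For (c), choose $\sigma'$ with $\kappa(\sigma')+t^2/\sigma'^2\le2m$. Then $\sigma'\ge\sigma:=t/\sqrt{2m}$, so $\kappa(s)\le A\min\{2m,s^2J\}$ for $s\le\sigma$. Integrate this bound up to $\sigma$. ∎

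### 7.3 Proof of Theorem 1

For a distribution $D$ and $S\subseteq[n]$, consider the marginal of $D$ on $S^c\cup\{i\}$. Let $\theta_i(D,S,\eta)$ be the total variation distance between this marginal and its shift by $\eta\mathbf e_i$. It does not increase as $S$ grows.

**Lemma 2.** For all $S$ and $\delta$, there is a coupling of $D$ and $D+\delta$ in which each $i\notin S$ disagrees with probability at most $\theta_i(D,S,\delta_i)$.

*Proof.* Suppose two laws have the same marginal outside coordinate $i$. Maximally coupling their conditional laws gives a coupling that differs only at $i$, with probability equal to their total variation distance. Shift the marginal on $S^c$ one coordinate at a time and compose these couplings. Then draw the coordinates in $S$ from the two conditional laws. ∎

**Lemma 3.** Let $k\ge5$, and let $z$ be a random vector in $\mathbb R^k$ with $1/2\le\|z\|\le2$. Suppose that $z/\|z\|$ has density at most $e^k$ with respect to the uniform measure. For a uniformly random unit vector $u$, the law of $\langle u,z\rangle$ almost surely has an absolutely continuous density $p_u$, and $\mathbb E_u\|p_u'\|_1\le C\sqrt k$.

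*Proof.* Let $z'$ be an independent copy and put $d=z-z'$. If $\|d\|\le\epsilon$, the directions of $z$ and $z'$ are within $4\epsilon$. A spherical cap of Euclidean radius $a\le1$ has measure at most $a^{k-1}$. So for $\epsilon\le1/30$,
$$\Pr(\|d\|\le\epsilon)\le e^k(4\epsilon)^{k-1}\le(30\epsilon)^4 .$$
Therefore $\mathbb E(\|d\|^{-1}+\|d\|^{-3})\le C$.

Let $g\sim\mathcal N(0,\mathrm{Id}_k)$ and $\varphi_g(\xi)=\mathbb E_ze^{\mathrm i\xi\langle g,z\rangle}$. Gaussian integration gives
$$\mathbb E_g|\varphi_g|^2=\mathbb E\,e^{-\xi^2\|d\|^2/2},$$
$$\mathbb E_g|\varphi_g'|^2=\mathbb E\big(\langle z,z'\rangle-\xi^2\langle z,d\rangle\langle z',d\rangle\big)e^{-\xi^2\|d\|^2/2}
\le4\,\mathbb E\,(1+\xi^2\|d\|^2)e^{-\xi^2\|d\|^2/2}.$$
Hence $\mathbb E_g\int\big((1+\xi^2)|\varphi_g|^2+\xi^2|\varphi_g'|^2\big)d\xi\le C$.

By Plancherel, $\langle g,z\rangle$ has a density $p_g$ with $\mathbb E_g\int(1+x^2)p_g'(x)^2dx\le C$. Cauchy–Schwarz then gives $\mathbb E_g\|p_g'\|_1^2\le C$. For $u=g/\|g\|$ we have $\|p_u'\|_1=\|g\|\,\|p_g'\|_1$, and a second use of Cauchy–Schwarz finishes the proof. ∎

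We may assume $\bar m<\infty$. By (F1), fix $\sigma$ with
$$I(G;X+\sigma G)+t^2/\sigma^2\le2\bar m. \tag{2}$$

**Part (a).** We may assume that $n$ is large. Put $M=\bar m+\log n$ and $\eta=3t/\sqrt n$, so that $\eta/\sigma\le C\sqrt{M/n}$.

*Step 1: how many coordinates to hide.* By (2), $P$ has a density $p$. Let $q$ be the density of $X+\sigma G$, and put $\iota(x,v)=\log(p(x)/q(x+v))$. For $v=\sigma G$ we have $\mathbb E\,\iota(X,v)\le2\bar m$ and $\mathbb E\,e^{-\iota(X,v)}\le1$. Thus $\mathbb E\,\iota_+\le2\bar m+1$. Define
$$a(x)=2\,\mathbb E_v\,\iota(x,v)_+,\qquad 
A_x=\Big\{v:\ \iota(x,v)\le a(x),\ \ \tfrac12\le\tfrac{\|v\|}{\sigma\sqrt n}\le2\Big\}.$$
By Markov's inequality and concentration of $\|G\|$, $\Pr(\sigma G\in A_x)\ge1/3$.

Put $k_0=\lceil5\log n\rceil$ and $k(x)=\lceil a(x)\rceil+k_0$, so that $\mathbb E\,k(X)\le CM$. Write $P=\sum_kw_kP_k$, where $P_k$ is $P$ conditioned on $k(X)=k$.

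*Step 2: hiding makes the other coordinates smooth.* We claim that for $k_0\le k\le n$, $|S|=k-1$ and $i\notin S$,
$$
\mathbb E_Q\,w_k\,\theta_i(QP_k,S,\eta)\le Cw_k\frac\eta\sigma\sqrt{\frac kn}+\frac2{n^2}. \tag{3}
$$
The space $F=\operatorname{span}\{Q^\top\mathbf e_j:j\in S\cup\{i\}\}$ is a uniformly random $k$-dimensional subspace. Given $F$, the vector $u=Q^\top\mathbf e_i$ is uniform on its unit sphere. The marginal in (3) is the projection of $P_k$ onto $F^\perp\oplus\mathbb Ru$.

Generate $F$ as the span of independent vectors $v_1,\dots,v_k\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Given $F$, each $v_l$ has the same rotation-invariant law $\pi_F$ on $F$. Draw $X\sim P$ independently. Let $\Omega$ be the event that $k(X)=k$ and some $v_l$ lies in $A_X$. On $\Omega$, let $v$ be the first such vector.

Condition on $F$. By a union bound over $l$, the law of $(X+v,v)$ restricted to $\Omega$ has a density $f$ with respect to $dy\,\pi_F(dv)$, and
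$$f(y,v)\le k\,p(y-v)\,\mathbf 1\{k(y-v)=k,\ v\in A_{y-v}\}\le k\,e^{k-k_0}q(y).$$
Let $\bar f(y)=\int f(y,v)\,\pi_F(dv)$. Discard the points $y$ with $\bar f(y)<ke^{-k_0}q(y)$, which carry mass at most $ke^{-k_0}$. For every retained $y$, the conditional law $\nu_y$ of $v$ satisfies $\nu_y\le e^k\pi_F$. We obtain
$$w_kP_k=\int_{\text{retained}}\operatorname{Law}_{v\sim\nu_y}(y-v)\ \bar f(y)\,dy+\mathrm{Rem}_F .$$
Here $\mathrm{Rem}_F$ is a nonnegative measure whose expected mass is at most $(2/3)^k+ke^{-k_0}\le2/n^2$.

This decomposition depends on $F$ but not on $u$. Since $v\in F$, the projection of $y-v$ onto $F^\perp\oplus\mathbb Ru$ is a fixed point minus $\langle u,v\rangle u$. Apply Lemma 3 to $v/(\sigma\sqrt n)$. On average over $u$, shifting this projection by $\eta u$ changes its law by at most $C\eta\sqrt k/(\sigma\sqrt n)$ in total variation. Integrating over $y$ proves (3).

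*Step 3: the coupling.* Let $\delta\in\{0,\eta\}^n$. Choose $k$ with probability $w_k$. If $k>n$, couple $QP_k$ and $QP_k+\delta$ arbitrarily. Otherwise choose a uniform set $S$ of size $k-1$ and use Lemma 2. Coordinate $i$ then disagrees with probability at most $\mathbb E\,k(X)/n+\Theta_i\mathbf 1\{\delta_i\ne0\}$, where
$$\Theta_i=\sum_{k\le n}w_k\,\mathbb E_S\big[\mathbf 1\{i\notin S\}\,\theta_i(QP_k,S,\eta)\big].$$
By (3) and Jensen's inequality, $\mathbb E_Q\Theta_i\le CM/n$.

Apply Markov's inequality twice. With probability $0.99$ over $Q$, at least half of the coordinates have $\Theta_i\le C'M/n$. Let $\delta$ equal $\eta$ on these coordinates and $0$ elsewhere. Then $\|\delta\|\ge3t/\sqrt2>2t$, and Lemma 1 applies.

**Part (b).** Since (2) is rotation invariant, take $Q=\mathrm{Id}$. Put $\epsilon=2\sqrt{\bar m/n}$. We may assume $\epsilon<1/2$.

Let $G_A$ be $G$ with the coordinates outside $A$ set to zero, and put $\Phi(A)=I(G_A;X+\sigma G_A)$. For $i\notin A$, the chain rule gives
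$$\Phi(A\cup\{i\})-\Phi(A)=I(G_i;X+\sigma G_{A\cup\{i\}}).$$
Let $T$ maximize $\epsilon^2|T|-\Phi(T)$. Comparing with $[n]$ and using (2) gives $|T|\ge n/2$. Comparing with subsets gives $\Phi(T)-\Phi(T\setminus A)\le\epsilon^2|A|$ for all $A\subseteq T$.

For an ordering of $T$, let $d_i$ be the increment of $\Phi$ at $i$. Given weights $\omega_i\ge0$, order $T$ by increasing weight. Each set $\{i:\omega_i>s\}$ is a final segment, so integrating over $s$ gives $\sum\omega_id_i\le\epsilon^2\sum\omega_i$. By the minimax theorem, some random ordering has $\mathbb E\,d_i\le\epsilon^2$ for every $i\in T$.

Fix an ordering. Let $A$ be the set of elements preceding $i$, let $Z=X+\sigma G_A$, and put $\vartheta(s)=d_{\rm TV}(Z,Z+s\sigma\mathbf e_i)$. Pinsker's inequality and the triangle inequality give $\mathbb E\,\vartheta(G_i-G_i')\le\sqrt{2d_i}$. The densities of $\mathcal N(\pm\frac12,1)$ are at most $\sqrt2e^{1/8}$ times that of $\mathcal N(0,2)$. Hence
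$$d_{\rm TV}\big(Z,\ Z+\sigma(G_i\pm\tfrac12)\mathbf e_i\big)\le\mathbb E\,\vartheta(G_i\pm\tfrac12)\le2.5\sqrt{d_i}.$$
Compose single-coordinate couplings as in Lemma 2, and average over the ordering. This gives $d_{\rm E}(X,X+\sigma G_T\pm\frac\sigma2\mathbf 1_T)\le2.5\epsilon$, and so $d_{\rm E}(X,X+\sigma\mathbf 1_T)\le5\epsilon$. By (2), $\|\sigma\mathbf 1_T\|\ge t/\epsilon>2t$. Lemma 1 finishes the proof. ∎

### 7.4 Proof of Theorem 2

We construct a set to which Proposition 2 applies. Put $s_0=t\sqrt{2/m}$. By the definition of $m$, we have $\kappa(s)\ge m/2$ for all $s\ge s_0$. Recall also that $m\ge\sqrt n$.

*Step 1: noise moves the distribution.* Fix $s\ge s_0$ and put $w=W_2(X,X+sG)/s$. For $j\ge1$, let $X_j=X+s\sqrt j\,G$ and $a_j=s^2J(X_j)$. Then $m/(2j)\le a_j\le n/j$. Since convolution contracts $W_2$, (F1) and (F3) give
$$a_{j+1}/2\le\operatorname{ent}(X_{j+1})-\operatorname{ent}(X_j)\le w\sqrt{a_j}.$$
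Some $j\le C\ell$ has $a_{j+1}\ge a_j/2$. Otherwise $m/(2j)\le2^{1-j}n$ throughout that range, which is false. For this $j$, we get $w\ge\sqrt{a_j}/4\ge c\sqrt{m/\ell}$.

*Step 2: from $W_2$ to $W_1$.* Put $X'=X+sG$ and $\xi=\lambda+s$. If $A$ is closed and $P(A)\ge n^{-2}$, then (F2) gives $\mathbb E\operatorname{dist}(X,A)\le C\xi\log n$. Applying (F2) to $X'$, with probability at least $1-n^{-2}$,
$$\operatorname{dist}(X',A)\le d:=W_1(X,X')+C'\xi\log n .$$
By (F4), some coupling has $\Pr(\|X-X'\|>d)\le n^{-2}$. Both vectors have fourth moment at most $Cn^2\xi^4$, so $W_2(X,X')^2\le d^2+C\xi^2$.

Our assumptions on $t$ and $n$ make $\xi\log n$ a small fraction of $s\sqrt{m/\ell}$. Replacing $sG$ by $s\sqrt n\,U$ changes $W_1$ by at most $2s$. Therefore, for an absolute constant $c_1\le1$,
$$W_1(X,X+RU)\ge6\gamma R\quad\text{for all }R\ge R_0:=s_0\sqrt n,\qquad\text{where }\gamma=c_1\sqrt{m/(n\ell)}.$$

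*Step 3: the set.* Consider the radii $R=R_0(1+\gamma)^j\le400\lambda\sqrt n$ with $j\ge0$. There are at most $n$ of them. For each, Kantorovich duality gives a $1$-Lipschitz $f_R$ with $\mathbb Ef_R(X)=0$ and $\mathbb Ef_R(X+RU)\ge6\gamma R$.

Let $K$ consist of the points $x$ with $\|x\|\le100\lambda\sqrt n$ such that, for all these radii,
$$f_R(x)\le\gamma R,\qquad \mathbb E_Uf_R(x+RU)\ge5\gamma R .$$
Since $\gamma R_0$ is at least a large multiple of $\lambda\log n$, (F2) gives $P(K)\ge0.999$.

*Step 4: repairability.* Let $\rho=cm/(n\ell^2)$ and fix $x\in K$. The $2k$-sparse unit vectors have a $\gamma$-net of size at most $\binom n{2k}(3/\gamma)^{2k}$. For small $c$, the logarithm of this size is a small fraction of $\gamma^2n$. By (F2), except with probability $Cne^{-c'\gamma^2n}\le10^{-5}$ over $Q$, we have $f_R(x+RQ^\top u)\ge4\gamma R$ for all net points $u$ and all radii.

On this event, let $h$ be $2k$-sparse. There are three cases.

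- If $R\le\|h\|\le(1+\gamma)R$ for one of the radii, then $f_R(x+Q^\top h)\ge2\gamma R$. So $\operatorname{dist}(x+Q^\top h,K)\ge\gamma R\ge\gamma\|h\|/2$.
- If $\|h\|>400\lambda\sqrt n$, this distance is at least $\|h\|/2$.
- If $\|h\|<R_0$, then $\|h\|\le2t/\gamma$.

Thus $Qx$ satisfies (1) for the set $QK$, with $\Lambda=2/\gamma$. By Fubini's theorem and Markov's inequality, with probability $0.99$ over $Q$ the repairable points have mass at least $0.998$. Since $\rho\Lambda^2$ is small, Proposition 2 applies. ∎

### 7.5 Proof of Theorem 3

For $B\succeq0$, put $\kappa[B]=\mathbb E\|\mathbb E[G\mid X+B^{1/2}G]\|^2$. For $B\succ0$ this equals $\operatorname{tr}(B\mathcal J_B)$, where $\mathcal J_B$ is the Fisher information matrix of $X+B^{1/2}G$.

**Lemma 4.** If $X$ is log-concave, $B\succeq0$ and $\sigma>0$, then
$$\kappa[B]\le\kappa[B+\sigma^2\mathrm{Id}]\le\operatorname{tr}\big((B+\sigma^2\mathrm{Id})\,\mathcal J_{\sigma^2\mathrm{Id}}\big).$$
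In particular, the profile is nondecreasing.

*Proof.* The second inequality holds because convolution decreases the Fisher matrix.

For the first, suppose that $B\succ0$. Let $Y_1=X+B^{1/2}G$ have density $e^{-V}$, and let $Y_2=Y_1+\sigma G'$. Write $\mathcal J_1,\mathcal J_2$ for their Fisher matrices. The matrix $H=\nabla^2V(Y_1)$ equals $B^{-1}-B^{-1}\operatorname{Cov}(X\mid Y_1)B^{-1}$, and $V$ is convex. So $0\preceq H\preceq B^{-1}$, which gives $HBH\preceq H$.

The score of $Y_2$ is the conditional expectation of the score of $Y_1$. Put $W=(H+\sigma^{-2}\mathrm{Id})^{-1}$. The Brascamp–Lieb inequality for the law of $Y_1$ given $Y_2$ yields
$$\mathcal J_1-\mathcal J_2=\mathbb E\operatorname{Cov}(\nabla V(Y_1)\mid Y_2)\preceq\mathbb E[HWH],
\qquad \mathbb E\operatorname{Cov}(Y_1\mid Y_2)\preceq\mathbb E\,W .$$
Therefore
$$\operatorname{tr}B(\mathcal J_1-\mathcal J_2)\le\mathbb E\operatorname{tr}(WH)=n-\sigma^{-2}\mathbb E\operatorname{tr}W
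\le n-\mathbb E\operatorname{tr}\operatorname{Cov}(G'\mid Y_2)=\sigma^2\operatorname{tr}\mathcal J_2 ,$$
which is the claim.

For singular $B$, note that $\kappa[B]$ is the supremum of $\mathbb E[2\langle\phi,G\rangle-\|\phi\|^2]$ over bounded continuous functions $\phi$ of $X+B^{1/2}G$. It is thus lower semicontinuous in $B$. Apply the case just proved to $B+\epsilon\,\mathrm{Id}$ and $\sigma^2-\epsilon$, and let $\epsilon\to0$. ∎

Take $Q=\mathrm{Id}$, and fix $\sigma$ with $\kappa(\sigma)+t^2/\sigma^2\le2m$. Put
$$\beta=128m/n,\qquad \tau=\sigma/\sqrt\beta,\qquad \eta=3t/\sqrt n .$$
We may assume $\beta\le1/2$. Then $\eta/\tau\le3\beta/8\le1/4$.

*Step 1: most coordinates become uncertain.* Let $S$ contain each coordinate independently with probability $\beta$, and let $\Pi_S$ be the coordinate projection. Lemma 4 gives
$$\mathbb E_S\,\kappa[\tau^2\Pi_S]\le2\kappa(\sigma)\le\beta n/32 .$$
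Let $s_i^2=\operatorname{Var}(X_i\mid X_{(S\cup\{i\})^c})$ and $q_i(S)=\mathbb E_X[\tau^2/(\tau^2+s_i^2)]$.

For $i\in S$, the vector $X+\tau\Pi_SG$ reveals $X_{S^c}$ and $X_i+\tau G_i$. Conditional linear prediction of $G_i$ therefore gives $\kappa[\tau^2\Pi_S]\ge\sum_{i\in S}q_i(S)$. Since $q_i(S)$ does not depend on whether $i\in S$, we obtain $\sum_i\mathbb E_Sq_i(S)\le n/32$. Hence there is a set $T$ of at least $n/2$ coordinates, each with $\Pr_S(q_i(S)\le1/8)\ge1/2$.

*Step 2: small shifts are cheap.* Suppose $q_i(S)\le1/8$, so that $\Pr(s_i\le\tau)\le1/4$. By (F5) and unimodality, shifting the conditional law of $X_i$ by $\tau/4$ changes it by at most $\tau/(4s_i)$ in total variation. Thus $\theta_i(P,S,\tau/4)\le1/2$.

In particular, $\mathbf e_i$ is parallel to the affine hull of the marginal on $S^c\cup\{i\}$. Let $p$ be the log-concave density of the marginal on that hull. The function
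$$a\mapsto1-\theta_i(P,S,a)=\int\min\{p(x),p(x-a\mathbf e_i)\}\,dx$$
is log-concave by (F5), and equals $1$ at $a=0$. Therefore $\theta_i(P,S,\eta)\le1-2^{-4\eta/\tau}\le2\beta$.

*Step 3: amplification.* Let $S'$ be the union of $L=\lceil\log_2(1/\beta)\rceil$ independent copies of $S$. Monotonicity of $\theta_i$ gives $\mathbb E\,\theta_i(P,S',\eta)\le2^{-L}+2\beta\le3\beta$ for $i\in T$. Averaging Lemma 2 over $S'$,
$$d_{\rm E}(P,P+\eta\mathbf 1_T)\le(L+3)\beta\le C\ell m/n .$$
Since $\|\eta\mathbf 1_T\|>2t$, Lemma 1 finishes the proof. ∎

### 7.6 Proof of Corollary 1

Suppose that $d=d_{\rm E}(D,D+\delta)<\rho_0$. For every positive integer $j$ with $jd<\rho_0$, the triangle inequality and Lemma 1 give $j\|\delta\|\le2t$. If $d=0$, this forces $\delta=0$. Otherwise the largest such $j$ is at least $\rho_0/(2d)$, so $\|\delta\|\le4td/\rho_0$.

In the symmetric case, reflection through $\delta$ preserves $d_{\rm E}$, fixes $D'$, and sends $D$ to $D+2\delta$. Hence $d_{\rm E}(D,D+2\delta)\le2d_{\rm E}(D,D')<\rho_0$. Apply the first case to $2\delta$. ∎

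### 7.7 Proof of Proposition 2

Write $y_j=\mu+z_j+e_j$. Call row $j$ *good* if $z_j$ is repairable, $\|z_j\|\le100\lambda\sqrt n$, and $\|e_j\|_0\le k$. At most $N/200$ rows violate the last condition. By the scalar and matrix Chernoff bounds, the following holds with probability $0.9$, whatever the adversary does. At least $0.99N$ rows are good, and
$$\frac1N\sum_{j\text{ good}}z_jz_j^\top\preceq2\lambda^2\mathrm{Id}.$$

In each coordinate, at most $(0.01+1/8+\rho)N<N/2$ observed values are more than $4\lambda$ from the true mean. So the initial error is at most $4\lambda\sqrt n\le b$. We show that one iteration turns $\|\hat\mu-\mu\|\le b$ into $\|\hat\mu-\mu\|\le b/2$.

*Repair.* For a good row, $e_j$ is feasible. Minimality gives $h=e_j-\hat e_j\in\mathcal H_p$, and feasibility of $\hat e_j$ gives $\operatorname{dist}(z_j+h,K)\le2b$. By (1), $\|h\|\le R$.

*Trim.* The linear program is feasible: let $w$ indicate the good rows, and let $a$ indicate their corrupted cells.

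Now take any solution. The set $T$ of good rows with $w_j\ge1/2$ has size at least $0.97N$. In these rows, every dropped repair has $w_j-a_{ji}\ge1/4$, so $\|\hat e_j-\tilde e_j\|\le2R$. The residuals $u_j=e_j-\tilde e_j$ therefore satisfy $\|u_j\|\le3R$ for $j\in T$.

Each coordinate keeps at most $4\rho N$ repairs, so it is nonzero in at most $5\rho N$ residuals. For every unit vector $v$, Cauchy–Schwarz gives
$$\frac1N\sum_{j\in T}\langle v,u_j\rangle^2\le\frac{9R^2}{N}\sum_{j\in T}\|v_{\operatorname{supp}u_j}\|^2\le45\rho R^2 .$$

*Estimate.* The points $y_j-\tilde e_j=\mu+z_j+u_j$ with $j\in T$ have second moment about $\mu$ at most $s^2\mathrm{Id}$, where $s^2=5\lambda^2+100\rho R^2$. Their mean is thus within $s$ of $\mu$. By (F6), the new error is at most $Cs\le C'(\lambda+\sqrt\rho\,\Lambda b)\le b/2$. ∎

### 7.8 Proof of Theorem 4

Put $\sigma=t\sqrt{2/m}$ and $\kappa=\kappa(\sigma)$. Then $\kappa\ge m/2$, so $\sigma^2\kappa\ge t^2$. Put $\xi=\sqrt{\lambda^2+4\sigma^2}$. Since $m\ge\sqrt n$, our assumptions make $\xi/t$ as small a constant as we need.

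*Step 1: the set.* Let $Y=X+\sigma G$ have density $e^{-V}$, and let $Y'=Y+\sqrt3\,\sigma G'$. Cross-entropy is at least entropy, so (F1) and Lemma 4 give
$$\Gamma:=\mathbb EV(Y')-\mathbb EV(Y)\ge\operatorname{ent}(Y')-\operatorname{ent}(Y)\ge\kappa\log2 .$$
The function $V$ is convex with $\sigma^{-2}$-Lipschitz gradient, so
$$\tfrac{\sigma^2}2\|\nabla V(Y')-\nabla V(Y)\|^2\le V(Y')-V(Y)-\langle\nabla V(Y),Y'-Y\rangle .$$
Taking expectations, we get $\sigma^2\mathbb E\|\nabla V(Y')\|^2\le2\kappa+4\Gamma\le7\Gamma$.

Let $v_0$ be a median of $V(Y)$. The Poincaré inequality gives $|v_0-\mathbb EV(Y)|\le\xi\sqrt\kappa/\sigma\le\kappa/10$. Let $f$ be the distance to the convex set $\{V\le v_0\}$. Convexity gives $V-v_0\le\|\nabla V\|\,f$. By Cauchy–Schwarz,
$$\mathbb Ef(Y')^2\ge\frac{\sigma^2(\Gamma-\kappa/10)^2}{7\Gamma}\ge\frac{t^2}{15}.$$
Since $\operatorname{Var}f(Y')\le\xi^2$, it follows that $\mathbb Ef(Y')\ge t/4$. On the other hand, $f$ is convex and $f(Y)$ has median zero, so $\mathbb Ef(X)\le\mathbb Ef(Y)\le\xi$.

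Define $K=\{f\le t/20\}$ and $R_0=2\sigma\sqrt n$. Markov's inequality gives $P(K^c)\le20\xi/t$. Chebyshev's inequality for $f(Y')$ and for $\|G\|$ gives
$$\Pr\big(\operatorname{dist}(X+R_0U,K)<t/10\big)\le C\xi^2/t^2 .$$
Hence a set of points $x\in K$ of mass at least $0.999$ satisfies
$$\Pr_U\big(\operatorname{dist}(x+R_0U,K)\ge t/10\big)\ge1/2. \tag{4}$$

*Step 2: repairability.* Fix such an $x$. Put $\gamma=t/(10R_0)=\sqrt{m/n}/(20\sqrt2)$, and define
$$\phi(h)=\operatorname{dist}(x+h,K),\qquad \psi(h)=\inf_{a>0}\frac{t/10+\phi(ah)}{a}.$$
The function $\phi$ is convex with $\phi(0)=0$. So $\psi$ is convex and positively homogeneous, with $0\le\psi(h)\le\|h\|$. In particular, $\psi$ is subadditive and $1$-Lipschitz. Also $\psi\le t/10+\phi$.

Suppose $\phi(R_0u)\ge t/10$. The quotient defining $\psi(u)$ is at least $\gamma$ for $a\le R_0$ because of its first term. It is at least $\gamma$ for $a\ge R_0$ by convexity. By (4), $\psi(U)$ therefore has a median $M\ge\gamma$.

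Take a $1/10$-net of the unit sphere of each coordinate subspace of dimension $17k$. For $\rho=cm/(n\ell)$ with $c$ small, the logarithm of the total size is a small fraction of $\gamma^2n$. By (F2), except with probability $Ce^{-c'm}\le10^{-5}$, we have $\psi(Q^\top u)\in[0.9M,1.1M]$ at all net points. Subadditivity extends this to
$$\tfrac34M\|h\|\le\psi(Q^\top h)\le\tfrac54M\|h\|\qquad\text{for all $17k$-sparse }h .$$

Let $h\in\mathcal H_1$, with its set $S$. Split $S^c$ into blocks $T_1,T_2,\dots$ of size $16k$, in decreasing order of magnitude, and put $h_0=h_{S\cup T_1}$. Then
$$\sum_{j\ge2}\|h_{T_j}\|\le\|h_{S^c}\|_1/\sqrt{16k}\le\|h_0\|/4 .$$
It follows that
$$\psi(Q^\top h)\ge\psi(Q^\top h_0)-\sum_{j\ge2}\psi(-Q^\top h_{T_j})\ge\tfrac7{16}M\|h_0\|\ge\gamma\|h\|/3 .$$
Thus $Qx$ satisfies (1) for the set $QK$, with $\Lambda=3/\gamma$. As in Section 7.4, with probability $0.99$ over $Q$ the repairable points have mass at least $0.998$. Since $\rho\Lambda^2$ is small, Proposition 2 applies. ∎

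### 7.9 Verification of Table 1

The Gaussian profiles follow from linear prediction.

For the cube, the profile is $n$ times the one-dimensional profile, and by monotonicity it suffices to treat $\sigma\le1$. With probability at least $c\sigma$, the noisy point lies at least $\sigma$ outside $[-1,1]$. In that case $|\mathbb E[G\mid Y]|\ge1$, which gives the lower bound. For the upper bound, let $\varphi$ and $\Psi$ be the standard normal density and upper tail. For $y\ge0$ and $a=(y-1)/\sigma$, the smoothed density $q$ satisfies $|q'(y)|\le\varphi(a)/(2\sigma)$ and $q(y)\ge c\Psi(a)$. Hence $\sigma^2J\le C\sigma\int\varphi^2/\Psi\le C\sigma$.

For the last row, let $\kappa_0$ be the profile of $g(z)$, and put $z'=z+(s/L)G'$. The I-MMSE identity (Guo et al., 2005) and the chain rule give
$$n-\kappa_0(s)\le2I(z;g(z)+sG)\le2I(z;z')+s^{-2}\mathbb E\|g(z)-g(z')\|^2\le r\log(1+L^2/s^2)+r .$$
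This is at most $n/2$ for $s\ge\tau$. By (F1), $\kappa(\sigma)=\frac{\sigma^2}{\sigma^2+\tau^2}\,\kappa_0\big(\sqrt{\sigma^2+\tau^2}\big)$.

In each row, minimizing over $\sigma$ gives the stated redundancy. ∎
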